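\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\z}{\mathbf{z}}

\title{Pure-Strategy Nash Equilibria in Two-Party Policy Competition:\\
A Short Proof without a Fixed-Point Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Lu, Chen and Hung (2025) proved that their two-party policy competition
game has a pure-strategy Nash equilibrium (PSNE) in every dimension. Their proof
combines a case analysis in polar coordinates with Kakutani's theorem. We give a
one-page proof from first principles. Best responses can be chosen on the Pareto
frontier of the two groups of supporters, which is totally ordered, and one
algebraic identity shows that they preserve this order. Alternating best
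responses are therefore monotone, and their limit is a PSNE. The proof uses no
derivatives, convexity or fixed-point theorem, and it applies to every nonempty
compact set of policies in the unit ball. It also recovers the known running
time for finding an $\varepsilon$-approximate PSNE.
\end{abstract}

\section{Introduction and Motivation}

In the spatial models of Hotelling~\cite{Hot29} and Downs~\cite{Dow57}, two
parties competing on one issue settle at the median voter. With several issues,
majority rule usually admits no equilibrium~\cite{Plo67}. Lin, Lu, Chen and
Hung~\cite{LLCH25} studied a model that avoids this failure. Voters evaluate
policies by inner products, the chance of winning is affine in the total utility
offered, and each party maximizes its own supporters' expected utility. Their
main result~\cite[Theorems~2 and~3]{LLCH25} is that a pure-strategy Nash
equilibrium (PSNE) exists for any number of issues.

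The obstacle is that the payoffs need not be concave. The proof in~\cite{LLCH25}
passes to polar coordinates and separates the instances that are
``consensus-reachable'' from those that are not. In each case it shows that the
radii can be set to one, restricts the angles, and verifies concavity or
quasi-concavity of the resulting payoffs. These computations occupy four
appendices, and Kakutani's theorem then supplies the equilibrium. We show that
all of these steps can be dropped.

\subsection{Our Contributions}

A policy matters only through two numbers, its utilities for the two groups of
supporters. The Pareto-efficient pairs of utilities are ordered like points on a
line, whatever the number of issues. When one party moves along this line, the
other's best response never moves in the opposite direction. This gives the
following results.
\begin{itemize}
\item We prove the existence theorem of~\cite{LLCH25} from two short lemmas
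(Theorem~\ref{thm:main}). The only analysis needed is that continuous functions
attain maxima on compact sets and that bounded monotone sequences converge.
\item The same proof covers nonconvex and finite policy domains, and it obtains
the equilibrium utilities as the limit of alternating best responses.
\item We also recover the one-dimensional closed form and the approximation
guarantee of~\cite[Theorems~1 and~4]{LLCH25}.
\end{itemize}

\paragraph{Organization of this paper.}
Sect.~\ref{sec:model} defines the game and Sect.~\ref{sec:one} records the
one-dimensional solution. The existence proof is Sect.~\ref{sec:multi}, which
depends only on Sect.~\ref{sec:model}. Sect.~\ref{sec:grid} treats
approximation, and Sect.~\ref{sec:end} lists open directions.

\subsection{Related Work}

\paragraph{On candidate nominations.}
The closest precursor of our argument is due to Lin, Lu and Chen~\cite{LLC21}.
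They consider finitely many candidates and assume that each party's supporters
strictly prefer every candidate of that party to every candidate of the other.
Their Lemma~3 is a single-crossing property for the linear winning probability,
and their Theorem~3 uses it to exclude best-response cycles. Their assumption
fails when the parties share a policy domain. Our Lemma~\ref{lem:mono} expresses
the same phenomenon without that assumption, and replaces their chain of ratio
estimates by one identity.

\paragraph{On policy-motivated parties.}
The game belongs to the family studied by Wittman~\cite{Wit83} and
Calvert~\cite{Cal85}. A standard route to existence there
(see~\cite{HS84,Roe97,Dug06}) writes a party's gain as its winning probability
times a utility difference, deduces from concavity or log-concavity that
best-response sets are convex, and applies Kakutani's theorem. We borrow the
factorization. That route would already shorten the proof in~\cite{LLCH25}, but
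it needs a convex domain and leaves the existence step to a topological theorem.

\paragraph{On monotone best responses.}
Reaching an equilibrium by monotone iteration is a classical idea of
Topkis~\cite{Top79} and Vives~\cite{Viv90}, and the single-crossing approach to
monotonicity is developed by Milgrom and Shannon~\cite{MS94}. Rodr\'iguez and
Zambrano~\cite{RZ21} apply these methods to the one-dimensional
Calvert--Wittman model, with single crossing as a hypothesis. Our observation is
that in the present game the Pareto frontier provides a suitable order in every
dimension, with no added hypothesis. No result from these works is assumed below.

\section{The Model and Preliminaries}\label{sec:model}

Parties $A$ and $B$ choose policies $\z_A,\z_B$ from a nonempty compact subset
$S$ of the Euclidean unit ball of $\mathbb{R}^k$, where $k\ge1$. The game
of~\cite{LLCH25} is the case in which $S$ is the whole ball. Each of $n$ voters
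has a preference vector and supports one party. For $X\in\{A,B\}$, let $Q_X$ be
the sum of the preference vectors of $X$'s supporters. As in~\cite{LLCH25}, we
assume $\|Q_A\|,\|Q_B\|\le1$ and put $Q=Q_A+Q_B$. The winning probabilities and
payoffs are
\[
p_A=\tfrac12+\tfrac18(\z_A-\z_B)^\top Q,\qquad p_B=1-p_A,\qquad
R_X=p_A\,\z_A^\top Q_X+p_B\,\z_B^\top Q_X .
\]
A profile is an \emph{$\varepsilon$-PSNE} if neither party can gain more than
$\varepsilon$ by changing its own policy. It is a \emph{PSNE} if this holds with
$\varepsilon=0$.

\subsection{The Payoffs in Terms of Utility Pairs}

Let $u(\z)=(\z^\top Q_A,\z^\top Q_B)$. The set $K=u(S)$ is a compact subset of
$[-1,1]^2$. With $x=u(\z_A)$ and $y=u(\z_B)$, we have
\begin{equation}\label{eq:F}
R_A=y_1+\tfrac18F(x,y),\qquad\text{where}\quad
F(x,y)=(x_1-y_1)(4+x_1+x_2-y_1-y_2).
\end{equation}
The second factor of $F$ is nonnegative on $K\times K$. The formula for $R_B$ is
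obtained by exchanging $x$ with $y$ and coordinate~$1$ with coordinate~$2$. We
may therefore let the parties choose points of $K$. The best responses of $A$ to
$y$ are the maximizers of $F(\cdot,y)$ on $K$.

\begin{defn}[Pareto frontier]
A point $x'$ \emph{dominates} $x$ if $x'\ne x$, $x'_1\ge x_1$ and $x'_2\ge x_2$.
The \emph{frontier} $E$ is the set of points of $K$ that no point of $K$
dominates.
\end{defn}

Of two distinct points of $E$, one has the strictly larger first coordinate and
the other has the strictly larger second coordinate. Hence the first coordinate
orders $E$ totally, and the second gives the reverse order. We order $E$ by the
first coordinate.

\section{A Closed-Form PSNE in One Dimension}\label{sec:one}

\begin{thm}
Let $k=1$ and $S=[-1,1]$. If $Q_AQ_B\ge0$, then $(\sgn Q,\sgn Q)$ is a PSNE.
Otherwise, $(\sgn Q_A,\sgn Q_B)$ is a PSNE.
\end{thm}
\begin{proof}
In the first case each party $X$ receives $|Q_X|$, its largest possible payoff.
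In the second case $|Q|\le1$, so the last factor of
$\partial R_A/\partial z_A=\frac14Q_A\bigl(2+Q(z_A-z_B)\bigr)$ is nonnegative.
Thus $\sgn Q_A$ is a best response to every $z_B$, and likewise for $B$.
\end{proof}

\section{The Existence of a PSNE in Every Dimension}\label{sec:multi}

For $y\in K$, let $\beta_A(y)$ be the \emph{lexicographically largest} best
response of $A$ to $y$: among the best responses, maximize the first coordinate
and then the second. It exists by compactness. Define $\beta_B$ in the same way,
with the coordinates exchanged.

\begin{lem}\label{lem:front}
For every $y\in K$, the point $x=\beta_A(y)$ satisfies $x_1\ge y_1$ and lies in
$E$. Symmetrically, $\beta_B$ takes its values in $E$.
\end{lem}
\begin{proof}
If $x_1<y_1$, then $F(x,y)\le0=F(y,y)$, so $y$ would be a lexicographically
larger best response. Hence $x_1\ge y_1$, and both factors of $F(x,y)$ are
nonnegative. Replacing $x$ by a point of $K$ that dominates it would decrease
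neither factor, and would again give a lexicographically larger best response.
\end{proof}

\begin{lem}\label{lem:mono}
The maps $\beta_A,\beta_B\colon E\to E$ are nondecreasing.
\end{lem}
\begin{proof}
Let $y,y'\in E$ with $y_1<y'_1$, and hence $y_2>y'_2$. Put $x=\beta_A(y)$ and
$x'=\beta_A(y')$, and suppose for a contradiction that $\delta:=x_1-x'_1>0$. Let
$D(w)=F(x,w)-F(x',w)$. Since $x$ and $x'$ are best responses,
\begin{equation}\label{eq:opt}
D(y)\ge0\ge D(y').
\end{equation}
Substituting $x_1=x'_1+\delta$ in~\eqref{eq:F} gives
\begin{equation}\label{eq:id}
D(w)=\delta\,(4+\delta+x_2-w_2)+c\,(x'_1-w_1),
\qquad\text{where}\quad c=2\delta+x_2-x'_2 .
\end{equation}
At $w=y'$ the first term is positive, and $x'_1-y'_1\ge0$ by
Lemma~\ref{lem:front}. So $D(y')\le0$ forces $c<0$. By~\eqref{eq:id}, $D$ is
then strictly increasing in $w_1$ and strictly decreasing in $w_2$. Hence
$D(y')>D(y)$, contradicting~\eqref{eq:opt}.

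The claim for $\beta_B$ follows by exchanging the coordinates, which reverses
the order in both the domain and the range.
\end{proof}

\begin{thm}\label{thm:main}
For all $k\ge1$ and all $Q_A,Q_B$ of norm at most $1$, the two-party policy
competition game has a PSNE on the unit ball, and indeed on every nonempty
compact subset $S$ of it.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:front}, $E$ is nonempty. Choose $y^{(0)}\in E$ and set
\[
x^{(t)}=\beta_A(y^{(t)}),\qquad y^{(t+1)}=\beta_B(x^{(t)})\qquad(t\ge0).
\]
The points $y^{(0)}$ and $y^{(1)}$ are comparable, and $\beta_B\circ\beta_A$ is
nondecreasing by Lemma~\ref{lem:mono}. By induction $(y^{(t)})$ is monotone in
$E$, and therefore so is $(x^{(t)})$. Each coordinate of each sequence is thus
monotone and bounded, so the sequences converge to points $x^*,y^*\in K$.

For every $x\in K$ we have $F(x^{(t)},y^{(t)})\ge F(x,y^{(t)})$. Letting
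$t\to\infty$ shows that $x^*$ is a best response to $y^*$. In the same way,
since $y^{(t+1)}$ is a best response to $x^{(t)}$, the point $y^*$ is a best
response to $x^*$. Any $\z_A,\z_B\in S$ with $u(\z_A)=x^*$ and $u(\z_B)=y^*$
form a PSNE.
\end{proof}

\paragraph{Remark.}
Nothing was assumed about the angle between $Q_A$ and $Q_B$, so
Theorem~\ref{thm:main} contains both the consensus-reachable and the
non-consensus-reachable case of~\cite{LLCH25}. Parallel or zero vectors need no
separate treatment. The inequality $x_1\ge y_1$ in Lemma~\ref{lem:front}, and
its proof by copying the opponent, correspond to the \emph{egoistic property}
of~\cite{LLCH25}.

\section{Discretization and Binary Search}\label{sec:grid}

Let $S$ be the unit ball. In view of Sect.~\ref{sec:one}, assume $k\ge2$. Fix a
two-dimensional subspace $H$ containing $Q_A$ and $Q_B$, and let $C$ be its unit
circle.

\begin{lem}\label{lem:circle}
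Each party has a best response in $C$ to every policy of its opponent.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:front}, some best response $\z$ has $u(\z)\in E$. Projecting
$\z$ orthogonally onto $H$ preserves $u(\z)$ and stays in $S$. Choose a unit
vector $\mathbf e\in H$ with $\mathbf e^\top Q_A=0\le\mathbf e^\top Q_B$, and
move the projection in direction $\mathbf e$ until it reaches $C$. Neither
utility decreases, so neither changes, because $u(\z)\in E$.
\end{proof}

\paragraph{Remark.}
By Lemma~\ref{lem:circle}, the PSNE that Theorem~\ref{thm:main} gives on $C$ is
also a PSNE on the ball. So, as in~\cite{LLCH25}, both equilibrium policies can
be taken to have norm one.

\medskip
Below, operations on real numbers, including square roots and trigonometric
functions, have unit cost.

\begin{thm}
For $0<\varepsilon\le\frac12$, an $\varepsilon$-PSNE on the unit ball can be
found in $O(nk+\varepsilon^{-1}\log\varepsilon^{-1})$ time.
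\end{thm}
\begin{proof}
Compute $Q_A$, $Q_B$ and an orthonormal basis of $H$ in $O(nk)$ time, and work
in this basis. Let $G$ consist of $N=\lceil5/\varepsilon\rceil$ equally spaced
points of $C$. The gradient of $R_A$ in $\z_A$ is
$p_AQ_A+\frac18\bigl((\z_A-\z_B)^\top Q_A\bigr)Q$, whose norm is at most $3/2$,
and the same bound holds for $B$. Every point of $C$ is within distance $\pi/N$
of $G$, and $3\pi/(2N)\le\varepsilon$. By Lemma~\ref{lem:circle}, a PSNE of the
game on $G$ is therefore an $\varepsilon$-PSNE on the ball.

Now apply Sect.~\ref{sec:multi} to the domain $G$. Sorting and scanning the
utility pairs lists its frontier in increasing order as $e^1,\dots,e^m$ in
$O(N\log N)$ time. By Lemma~\ref{lem:mono}, $\beta_B\circ\beta_A$ induces a
nondecreasing map $\phi$ on $\{1,\dots,m\}$, and one evaluation of $\phi$ takes
$O(N)$ time. Starting from $[1,m]$, maintain a nonempty integer interval
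$[\ell,r]$ that $\phi$ maps into itself, and let
$i=\lfloor(\ell+r)/2\rfloor$. Pass to $[i+1,r]$ if $\phi(i)>i$, and to
$[\ell,i-1]$ if $\phi(i)<i$. Monotonicity preserves the invariant, so after
$O(\log N)$ evaluations we find $\phi(i)=i$. Policies in $G$ with utility pairs
$\beta_A(e^i)$ and $e^i$ then form a PSNE on $G$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Existence of a PSNE in this game follows from two facts: the Pareto frontier of
two groups is totally ordered, and best responses respect that order. The
dimension and shape of the policy domain play no role. We close with two
directions raised in~\cite{LLCH25}, as they appear from this proof.

\paragraph{Other winning probabilities.}
Lemma~\ref{lem:front} needs only a continuous winning probability that is
nondecreasing in a party's total utility. Affinity enters the existence proof
through~\eqref{eq:id} alone. For which other functions does
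Lemma~\ref{lem:mono} hold?

\paragraph{More parties.}
With three groups of supporters the frontier need not be totally ordered, so a
further idea would be required.

\begin{thebibliography}{99}

\bibitem{Cal85}
R.~L. Calvert. Robustness of the multidimensional voting model: Candidate
motivations, uncertainty, and convergence. \emph{American Journal of Political
Science} 29 (1985), 69--95.

\bibitem{Dow57}
A.~Downs. \emph{An Economic Theory of Democracy}. Harper, 1957.

\bibitem{Dug06}
J.~Duggan. Candidate objectives and electoral equilibrium. In \emph{The Oxford
Handbook of Political Economy}. Oxford University Press, 2006.

\bibitem{HS84}
I.~Hansson and C.~Stuart. Voting competitions with interested politicians:
Platforms do not converge to the preferences of the median voter. \emph{Public
Choice} 44 (1984), 431--441.

\bibitem{Hot29}
H.~Hotelling. Stability in competition. \emph{Economic Journal} 39 (1929),
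41--57.

\bibitem{LLC21}
C.-C. Lin, C.-J. Lu, and P.-A. Chen. How good is a two-party election game?
\emph{Theoretical Computer Science} 871 (2021), 79--93. Statement numbers refer
to arXiv:2001.05692.

\bibitem{LLCH25}
C.-C. Lin, C.-J. Lu, P.-A. Chen, and C.-C. Hung. Computing pure-strategy Nash
equilibria in a two-party policy competition: Existence and algorithmic
approaches. arXiv:2512.22552, 2025. Extended abstract in \emph{Proc.\ AAMAS
2026}.

\bibitem{MS94}
P.~Milgrom and C.~Shannon. Monotone comparative statics. \emph{Econometrica} 62
(1994), 157--180.

\bibitem{Plo67}
C.~R. Plott. A notion of equilibrium and its possibility under majority rule.
\emph{American Economic Review} 57 (1967), 787--806.

\bibitem{RZ21}
F.~Rodr\'iguez and E.~Zambrano. Monotone comparative statics in the
Calvert--Wittman model. arXiv:2107.07910, 2021.

\bibitem{Roe97}
J.~E. Roemer. Political-economic equilibrium when parties represent
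constituents: The unidimensional case. \emph{Social Choice and Welfare} 14
(1997), 479--502.

\bibitem{Top79}
D.~M. Topkis. Equilibrium points in nonzero-sum $n$-person submodular games.
\emph{SIAM Journal on Control and Optimization} 17 (1979), 773--787.

\bibitem{Viv90}
X.~Vives. Nash equilibrium with strategic complementarities. \emph{Journal of
Mathematical Economics} 19 (1990), 305--321.

\bibitem{Wit83}
D.~Wittman. Candidate motivation: A synthesis of alternative theories.
\emph{American Political Science Review} 77 (1983), 142--157.

\end{thebibliography}
\end{document}
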